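# Oblivious Routing to One Destination under Active Congestion Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We study networks whose routers drop packets by Random Early Detection (RED) and whose sources never slow down. Suppose that each link has the same parameters in both directions, and that all traffic has one destination and equal value. We show that one fixed policy, computable in polynomial time, delivers an inverse polylogarithmic fraction of the optimal throughput for every demand, however severe the overload. On $n$ nodes the competitive ratio is $O(b^{-1}\log^2 n)$ if every RED threshold is at least a fraction $b>0$ of its link's capacity. It is $O(\log^6(nU))$ if all thresholds are zero, where $U$ is the ratio of the largest capacity to the smallest. The policies use randomized label switching, and their routes may revisit nodes. They use no feedback, admission control or priorities. For fixed $b>0$ we prove a lower bound of $\Omega(\log n/\log\log n)$. With three destinations, no ratio depending only on $n$ is possible.

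## 1 Introduction

This paper concerns routing with unknown demand in networks that lose flow. Dimitrov, Epelman and Sharma [5] modeled a network with RED and unresponsive sources as a multi-commodity flow problem with nonlinear gains. In their experiments, one robust policy did almost as well as policies optimized separately for each demand. They noted that the theory of oblivious routing does not account for active congestion control, and they asked for absolute performance guarantees. We give such guarantees, valid for all demands at once, for traffic with a common destination.

The rest of this section describes the idea, the results and earlier work. Section 2 defines the model. Sections 3 and 4 construct the policies for positive and zero thresholds, and Section 5 proves the lower bounds.

### 1.1 Policy Idea

A RED router drops the same fraction of every stream. An overloading source can therefore destroy the traffic that crosses its route, and then be destroyed in turn. More demand may mean much less throughput, and a fixed policy cannot know where this will happen.

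With one destination, any packet can take the place of another. Our policies move packets onto other routes at fixed random rates. The rates are matched to the RED formula so that the traffic which damages a route also refills it.

### 1.2 Gain Functions

An arc has a capacity $u>0$ and a threshold $\beta\in[0,u]$. If flow enters it at total rate $t$, the fraction that survives is

$$f(t)=\min\Big\{1,\ \frac{u}{u-\beta+t}\Big\},\qquad f(0)=1. \tag{1}$$

This is the gain function derived in [5] for RED [7]. The output $h(t)=tf(t)$ is at most $u$. Both extreme cases occur in [5]. The hardness proof there uses $\beta=u$, and the experiments use $\beta=0$.

### 1.3 Problem and Results

We look for a policy that depends only on the network and the destination. For each demand, we compare it with the best flow designed for that demand. For networks with symmetric links and traffic of equal value we prove the following.

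- With one destination and $\beta\ge bu>0$ on every link, the ratio $O(b^{-1}\log^2n)$ is achievable (Theorem 2).
- With one destination and $\beta=0$ on every link, the ratio $O(\log^6(nU))$ is achievable (Theorem 6).
- With one destination and $\beta=bu$ for a fixed $b>0$, the ratio $\Omega(\log n/\log\log n)$ is unavoidable on grids (Theorem 12).
- With three destinations, the best ratio is unbounded on paths of four nodes (Proposition 13).

Thus a polylogarithmic ratio is achievable for every fixed value of $\beta/u$ in $[0,1]$.

### 1.4 Previous Research

For known demand and one destination, the problem is a concave generalized flow problem. It can be solved efficiently by the methods of Shigeno [17] and Végh [18].

Räcke [15] gave an $O(\log n)$-competitive oblivious routing for congestion, and optimal oblivious routings can be computed in polynomial time [1, 2]. Harsha *et al.* [11] treated quadratic cost with one destination. Flow is conserved in all these models. As Section 2 shows, even optimal congestion gives no guarantee under RED.

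For throughput, Hajiaghayi *et al.* [10] proved an $\Omega(\log n/\log\log n)$ lower bound with multi-commodity demands. Räcke and Rosén [16] obtained polylogarithmic ratios by inspecting the loads on a path before admitting a call. Bonald, Feuillet and Proutière [4] and Feuillet [6] studied the stability of given routes under proportional dropping. We know of no earlier competitive guarantee for a fixed policy under proportional dropping in general networks.

Several of our tools are borrowed. Section 3 uses Räcke's trees [15], the random subtree of Garg, Konjevod and Ravi [8], and a second moment argument of the kind used by Lyons [12]. Section 4 bounds the variation of a random walk kernel by its entropy, an idea found in [3] and in recent work on electrical flows [9]. The demands in Section 5 are random Cantor sets, suggested by work on their projections [13].

## 2 The Oblivious Routing Problem with Nonlinear Gains

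Let $(N,E)$ be a connected simple undirected graph with $n\ge2$ nodes and a destination $d$. Each edge $e$ gives two opposite arcs, both with gain function (1) and rational parameters $u_e,\beta_e$. We write

- $N'=N\setminus\{d\}$;
- $\mu_v=\sum_{e\ni v}u_e$ for the total capacity at $v$;
- $s_v\ge0$ for the supply at $v$, with $s_d=0$.

As in Multiprotocol Label Switching [14], a router reads a packet's label, replaces it, and forwards the packet. We allow the choice to be random.

**Definition 1.** *A* policy *has a finite set of labels, each attached to an arc. For each $v\in N'$ it specifies a distribution $\pi_v$ on the labels of arcs leaving $v$. For each label $\tau$ whose arc ends at $w\ne d$, it specifies a distribution $P(\tau,\cdot)$ on the labels of arcs leaving $w$. From every label, this Markov chain must reach $d$ with probability one.*

A *steady state* assigns a rate $x_\sigma\ge0$ to each label so that

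$$x_\sigma=\sum_v s_v\pi_v(\sigma)+\sum_\tau x_\tau\, f_{a(\tau)}(t_{a(\tau)})\,P(\tau,\sigma),\qquad t_a=\sum_{\sigma:\,a(\sigma)=a}x_\sigma . \tag{2}$$

Here $a(\sigma)$ is the arc of $\sigma$, and $P(\tau,\cdot)=0$ if $a(\tau)$ enters $d$. The *throughput* $T$ is the total output of the arcs entering $d$. We write $p_a=1-f_a(t_a)$.

Arc outputs are bounded, so a steady state exists by Brouwer's theorem. Our bounds hold for every steady state. Once the $p_a$ are given, the first equation in (2) is linear and has a unique solution. Hence rates can be computed by summing over routes, weighting each by its probability and by the survival probabilities of its arcs.

The benchmark $\mathrm{OPT}(s)$ is the largest throughput of any arc rates $t\ge0$ that send nothing out of $d$ and satisfy

$$\sum_{a\text{ leaving }v}t_a\le s_v+\sum_{a\text{ entering }v}h_a(t_a),\qquad v\in N'. \tag{3}$$

It knows $s$ and may discard traffic anywhere. A policy is *$C$-competitive* if $T\ge\mathrm{OPT}(s)/C$ for every $s$ and every steady state.

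The programs in [5] use splitting fractions that depend only on the commodity and the node, so Definition 1 is more general. Every solution of those programs satisfies (3). Hence, for one destination and equal values, a $C$-competitive policy achieves at least $1/C$ of the robust optimum of [5], for every uncertainty set.

**Example.** Take a triangle $v_1,v_2,v_3$, join its nodes to a hub, and join the hub to $d$. All capacities are 1. Route the supply of $v_i$ through $v_{i+1}$, $v_{i+2}$ and the hub, with indices modulo 3. This minimizes congestion for every demand, since all traffic must use the last arc. Now give each $v_i$ supply $S\ge1$. At most one unit of it survives the first hop, and at most a fraction $1/S$ of that survives the second. So $T\le3/S$, while $\mathrm{OPT}\ge1/3$.

## 3 A Robust Policy for Positive Thresholds

In this section we prove our first main result.

**Theorem 2.** *Suppose that $\beta_e\ge bu_e$ for every edge, where $b>0$. Then an $O(b^{-1}\log^2n)$-competitive policy can be computed in polynomial time.*

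### 3.1 Lanes

**Definition 3.** *A* lane system *is a countable family of walks $\omega$ from $d$ to $d$ that do not visit $d$ in between. Each has a mass $m_\omega>0$ and a length $|\omega|$, with $\sum_\omega m_\omega|\omega|^3<\infty$. A* crossing *of arc $a$ is a pair $(\omega,i)$ such that $a$ is the $i$th arc of $\omega$. The crossings of each arc $a$ must have total mass exactly $\beta_a$.*

A lane system defines the following *boarding rule*. A packet starts out *fresh*. At node $v$, a fresh packet takes the outgoing arc $a$ with probability $u_a/\mu_v$. If it survives, it boards each crossing $(\omega,i)$ of $a$ with probability $m_\omega/u_a$, and then follows the rest of $\omega$. With the remaining probability $1-\beta_a/u_a$ it stays fresh.

Let $C_\omega$ be the sum of $s_v/\mu_v$ over the arcs $(v,w)$ of $\omega$, counted with multiplicity. The next bound does not involve the drop probabilities, and it can only increase when supply is added.

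**Proposition 4.** *Every steady state of the boarding rule satisfies*

$$T\ge\frac13\sum_\omega m_\omega\min\{\tfrac12,C_\omega\}.$$

*Proof.* Let $u_ac_a$ be the rate of fresh packets entering $a$. If $a$ leaves $v$, then $c_a\ge s_v/\mu_v$. Let $m_\omega g_{\omega,i}$ be the rate riding $\omega$ after its $i$th arc, including the packets that board there. If that arc is $a$, then

$$g_{\omega,i}=(1-p_a)(g_{\omega,i-1}+c_a),\qquad g_{\omega,0}=0. \tag{4}$$

Call $\eta_{\omega,i}=1-g_{\omega,i}$ the *vacancy*. It may be negative. It grows at most linearly in $i$ in absolute value, so the sums below converge absolutely.

Fix an arc and omit its index. Let $\bar\eta$ be the mass-weighted mean of $\eta_{\omega,i-1}$ over its crossings. The input of the arc is $t=uc+\beta(1-\bar\eta)$. By (1), $p=0$ if $c\le\beta\bar\eta/u$, and otherwise $1-p=1/(1+c-\beta\bar\eta/u)$. In both cases (4) gives

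$$\eta_{\omega,i}=(1-p)(\eta_{\omega,i-1}-\gamma),\qquad \gamma=\min\{c,\beta\bar\eta/u\}. \tag{5}$$

The number $\gamma$ lies between $0$ and $\bar\eta$, whatever the sign of $\bar\eta$. Subtracting it therefore does not increase the mean square. Summing over the crossings of the arc, we get $\sum m_\omega\eta_{\omega,i}^2\le(1-p)^2\sum m_\omega\eta_{\omega,i-1}^2$. Since $(1-p)^{-2}\ge1+2p$,

$$2p\sum m_\omega\eta_{\omega,i}^2\le\sum m_\omega(\eta_{\omega,i-1}^2-\eta_{\omega,i}^2).$$

Now add over all arcs. The right side telescopes along each lane. Let $p_{\omega,i}$ be the drop probability on the $i$th arc of $\omega$, and let $g_\omega=g_{\omega,|\omega|}$. Since $\sum_\omega m_\omega g_\omega\le T$, we obtain

$$\sum_{\omega,i}2m_\omega p_{\omega,i}\eta_{\omega,i}^2\le\sum_\omega m_\omega\big(1-(1-g_\omega)^2\big)\le2T. \tag{6}$$

Next, every crossing $(\omega,i)$ of an arc $a$ satisfies

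$$\min\{\tfrac12,g_{\omega,i}\}\ge\min\{\tfrac12,g_{\omega,i-1}+c_a\}-2p_a\eta_{\omega,i}^2 .$$

This is immediate if $g_{\omega,i}\ge1/2$. Otherwise $2p_a\eta_{\omega,i}^2\ge p_a/2$, and it follows from (4). Induction along the lane gives

$$g_\omega\ge\min\{\tfrac12,C_\omega\}-\sum_i2p_{\omega,i}\eta_{\omega,i}^2.$$

Multiply by $m_\omega$, sum over the lanes, and apply (6). □

### 3.2 Construction of the Lanes

A *decomposition tree* has leaf set $N$. Its nodes are mapped to nodes of the network, with each leaf mapped to itself. Each tree edge is mapped to a path between the images of its ends. A tree edge partitions the leaves, and its capacity is the total $u$-capacity of the corresponding cut of the network.

We use the following theorem of Räcke [15]. *One can compute in polynomial time decomposition trees $\mathcal T_i$ and weights $\lambda_i>0$ of sum 1 such that, for every $e\in E$,*

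$$\sum_i\lambda_i\,\big(\text{total capacity of the edges of }\mathcal T_i\text{ whose paths use }e\big)\le Ru_e, \tag{7}$$

*where $1\le R=O(\log n)$.*

Root each tree at the leaf $d$, and let $x_0$ be the child of $d$. For a tree node $x\ne d$, let $\kappa(x)$ be the least capacity on the tree path from $x$ to $d$. Put $\theta=b/(2R)$.

A *tour* of the tree goes from $d$ to $x_0$, explores $x_0$, and returns. To explore an internal node $x$, consider its children in a fixed order. For each child $y$, independently with probability $\kappa(y)/\kappa(x)$, go to $y$, explore it, and return. All moves follow the mapped paths. Node $x$ is thus explored with probability $\kappa(x)/\kappa(x_0)$.

Give the tours of $\mathcal T_i$ total mass $\theta\lambda_i\kappa(x_0)$, divided according to their probabilities. By (7), these moves put the same mass, at most $\beta_e/2$, on the two arcs of $e$. Let $\ell_e\ge\beta_e/2$ be the mass still missing from each of them, and put

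$$\ell_v=\tfrac12\sum_{e\ni v}\ell_e\ge b\mu_v/4 .$$

To explore a leaf $v$, make a random number of round trips from $v$ to a neighbor and back. Their number is geometric on $\{0,1,\dots\}$ with mean $\nu_v=\ell_v/(\theta\kappa(v))$. Each trip independently uses edge $e$ with probability $\ell_e/(2\ell_v)$. Over all trees, the trips from $v$ put mass $\ell_e/2$ on both arcs of $e$. For each edge $e$ at $d$, add one round trip from $d$ as a separate tour of mass $\ell_e/2$.

Every arc $a$ now carries mass exactly $\beta_a$. Cut the tours at their visits to $d$. Tour lengths have exponential tails, so the pieces form a lane system.

Its boarding rule needs only polynomially many labels. Label a crossing by its tree, tree edge, direction and position in the path. For a round trip, use its tree, leaf, edge and direction. The law of the rest of a tour depends only on this label. A fresh packet can therefore adopt a label with probability equal to the total mass of that label divided by $u_a$. Its route then has the same law as under the boarding rule. All the probabilities are computable in polynomial time.

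Let $Z$ be the ordinary maximum flow to $d$ with capacities $u$ and supplies at most $s$. Let $z_v$ be the amount that this flow takes from $v$.

**Proposition 5.** *The lanes constructed above satisfy*

$$\sum_\omega m_\omega\min\{\tfrac12,C_\omega\}\ge\frac{\theta Z}{2(3+\ln n)}.$$

*Proof.* Assume $Z>0$, and ignore the leaves with $z_v=0$. Mark each round trip made at a leaf $v$ independently with probability $q_v=z_v/\mu_v\le\min\{1,s_v/\mu_v\}$. The probability that a given tour contains a mark is at most $2\sum\min\{\frac12,C_\omega\}$, where the sum is over its pieces. It therefore suffices to prove, for each tree, that

$$\kappa(x_0)\Pr(\text{the tour contains a mark})\ge Z/(3+\ln n). \tag{8}$$

Let $Z(x)$ be the sum of $z_v$ over the leaves in the subtree of $x$. This flow crosses the cut of every tree edge above $x$, so $Z(x)\le\kappa(x)$.

Let $E_v$ be the event that a trip at $v$ is marked. We have $\nu_vq_v\ge z_v/(2\kappa(v))$ and $z_v\le\kappa(v)$. Hence

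$$\Pr(E_v)=\frac{\kappa(v)}{\kappa(x_0)}\cdot\frac{\nu_vq_v}{1+\nu_vq_v}\ge\frac{z_v}{3\kappa(x_0)}.$$

For $v\ne w$, let $v\wedge w$ be their lowest common ancestor. Given that it is explored, $E_v$ and $E_w$ are independent. So $Y=\sum_vz_v\mathbf 1_{E_v}/\Pr(E_v)$ has mean $Z$ and satisfies

$$\frac{\mathbb E Y^2}{\kappa(x_0)}\le3Z+\sum_vz_v\sum_{w\ne v}\frac{z_w}{Z(v\wedge w)}.$$

Let $z_v=Z_0\le Z_1\le\dots\le Z_k=Z$ be the values of $Z(\cdot)$ on the path from $v$ to $x_0$. The inner sum equals $\sum_j(Z_j-Z_{j-1})/Z_j$, which is at most $\ln(Z/z_v)$. By concavity, $\sum_vz_v\ln(Z/z_v)\le Z\ln n$. Now (8) follows from $\Pr(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2$. □

For any $X\subseteq N'$, the arcs leaving $X$ output at most their capacity. By (3), $\mathrm{OPT}(s)$ is at most this capacity plus the supply outside $X$. The max-flow min-cut theorem gives $\mathrm{OPT}(s)\le Z$. Propositions 4 and 5 then yield

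$$T\ge\frac{b\,\mathrm{OPT}(s)}{12R\,(3+\ln n)},$$

which proves Theorem 2.

## 4 A Robust Policy for Zero Thresholds

When $\beta=0$, every loaded arc loses flow, and long tours are too costly. We now prove our second main result by a different construction.

**Theorem 6.** *Suppose that $\beta_e=0$ for every edge, and let $U=\max_eu_e/\min_eu_e$. Then an $O(\log^6(nU))$-competitive policy can be computed in polynomial time.*

Here the output of an arc is proportional to its drop probability:

$$h_a(t_a)=u_ap_a. \tag{9}$$

Let $L$ be the Laplacian with conductances $u$, with the row and column of $d$ deleted. Let $M=\operatorname{diag}(\mu_v)_{v\in N'}$. Vectors on $N'$ are extended by zero at $d$. For a nonnegative diagonal matrix $D$, we use the standard entrywise bounds

$$0\le(L+D)^{-1}\le L^{-1}\le n/\min_eu_e .$$

**Proposition 7.** *For every $s$ there is a vector $I$ with $0\le I\le s$, $I\le\mu$, $L^{-1}I\le\mathbf 1$ and $\sum_vI_v\ge\mathrm{OPT}(s)$.*

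*Proof.* Solve $(L+\operatorname{diag}s)\phi=s$. Since $(L+\operatorname{diag}s)(\mathbf 1-\phi)=L\mathbf 1\ge0$, we have $0\le\phi\le\mathbf 1$. Put $I=L\phi$, so that $I_v=s_v(1-\phi_v)$. The first three claims follow.

Let $\psi=1-\phi$, so that $\psi_d=1$. On an arc $(v,w)$ with input $t$,

$$\psi_w^2h(t)-\psi_v^2t\le u\,(\psi_w-\psi_v)_+^2 .$$

This is clear if $\psi_w\le\psi_v$ or $t=0$. Otherwise it is the Cauchy–Schwarz inequality, because $1/h(t)=1/t+1/u$. Summing over the arcs and using (3), we get

$$\mathrm{OPT}(s)\le\sum_vs_v\psi_v^2+\phi^{\mathsf T}L\phi=\sum_vI_v(1-\phi_v)+\sum_vI_v\phi_v=\sum_vI_v. \qquad\square$$

### 4.1 Walks and Flights

Put

$$W=\frac{n\sum_eu_e}{\min_eu_e},\qquad J=\lceil\log_2W\rceil+1,\qquad Q=2(J+1).$$

For $j=0,\dots,J$ and $v,x\in N'$, define

$$\rho_j=2^{-j},\qquad G_j=(L+\rho_j^2M)^{-1},\qquad k_j(v,x)=\rho_j^2\mu_xG_j(v,x).$$

Under the *basic rule*, a packet goes through the $Q$ phases walk 0, flight 0, walk 1, flight 1, and so on. It stops on reaching $d$. If flight $J$ ends elsewhere, it starts again with walk 0.

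**Walk $j$.** At $v$, take the outgoing arc $a$ with probability $u_a/\mu_v$. After each hop, end the phase with probability $\rho_j$.

**Flight $j$ from $x$.** Let $g=G_j(\cdot,x)$. The currents $u_{vw}(g(v)-g(w))_+$ form an acyclic unit flow out of $x$. Node $v\in N'$ absorbs $\rho_j^2\mu_vg(v)=k_j(x,v)$ of it, and $d$ absorbs the rest. At each node, move or end the phase in proportion to these amounts. The packet then crosses each arc with probability equal to its current.

Let $k_j(x,d)$ be the probability that the flight ends at $d$, and let $k_j(d,\cdot)$ be the point mass at $d$. By the choice of $J$,

$$1-k_J(x,d)\le2W\cdot4^{-J}\le\tfrac14 . \tag{10}$$

On an arc $a=(v,w)$ with $v\ne d$, each label $\sigma$ has a *mass* $m_\sigma$ and an *intensity* $r_\sigma\le1$:

| Label | $m_\sigma$ | $r_\sigma$ |
|---|---|---|
| walk $j$ | $\rho_ju_a$ | $\rho_j$ |
| flight $j$ from $x$ | $u_a\,(k_j(v,x)-k_j(w,x))_+$ | total variation distance between $k_j(v,\cdot)$ and $k_j(w,\cdot)$ |

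Labels of mass zero are omitted. The mass of a flight label is $\rho_j^2\mu_x$ times its current. The labels of one phase on one arc have a common intensity $r$, and their total mass is at most $ru_a$.

**Proposition 8.** *Under the basic rule and without drops, the expected sum of the intensities met in one pass through the phases is at most $Q^2/4$.*

*Proof.* Each walk contributes at most 1. Since $Q^2/4=(J+1)^2$, it suffices to bound each flight by $J$.

Fix $j$ and $x$, omit $j$, and put $g=G(\cdot,x)$. Let $r_{vw}$ be the total variation distance in the table. For $v\in N'$, the definition of $G$ gives

$$(1+\rho^2)\mu_v\,k(v,\cdot)=\sum_wu_{vw}\,k(w,\cdot)+\rho^2\mu_v\,\delta_v ,$$

where $\delta_v$ is the point mass at $v$. So $k(v,\cdot)$ is a mixture of the distributions on the right.

Let $H(v)\le\ln n$ be the entropy of $k(v,\cdot)$, so that $H(d)=0$. The entropy of a mixture exceeds the mean entropy of its components by their mean relative entropy to the mixture. Pinsker's inequality therefore gives

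$$\big((L+\rho^2M)H\big)(v)\ge2\sum_wu_{vw}r_{vw}^2 .$$

Multiply by $g(v)$ and sum over $v$. The left side becomes $H(x)$, and so

$$\sum_{vw\in E}u_{vw}\,(g(v)+g(w))\,r_{vw}^2\le\tfrac12\ln n. \tag{11}$$

We also claim that

$$\sum_{(v,w):\,g(v)>g(w)}u_{vw}\frac{(g(v)-g(w))^2}{g(v)}\le\ln W+2. \tag{12}$$

Put $g_0=1/\sum_eu_e$. The arcs with $g(v)\le g_0$ contribute at most 1. The other arcs contribute the expected sum of $1-g(w)/g(v)$ over the hops of the flight with $g(v)>g_0$. The last such hop contributes at most 1. The earlier ones contribute at most $\ln W$ in total, since $1-g(w)/g(v)\le\ln(g(v)/g(w))$ and $g(x)\le Wg_0$. This proves (12).

By (11), (12) and the Cauchy–Schwarz inequality, the flight contributes

$$\sum_{(v,w)}u_{vw}(g(v)-g(w))_+\,r_{vw}\le\sqrt{\tfrac12(\ln W+2)\ln n}\le J. \qquad\square$$

**Proposition 9.** *Let packets start at the rates $I$ of Proposition 7 and make one pass under the basic rule, without drops. Then they use each label $\sigma$ at rate at most $4m_\sigma$.*

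*Proof.* Let $I^j$ be the vector of rates at which walk $j$ starts. We show by induction that $I^j\le4\rho_j^2\mu$ and $L^{-1}I^j\le\mathbf 1$. This holds for $I^0=I$.

Let $B=(M-L)M^{-1}$ be the matrix that advances a rate vector by one hop of a walk. It is nonnegative, and $B\mu\le\mu$. The rates $o$ at which hops of walk $j$ leave the nodes satisfy $o=I^j+(1-\rho_j)Bo$. Hence $o\le4\rho_j\mu$, which is the claim for the labels of walk $j$.

Flight $j$ starts at the rates $I'=\rho_jBo\le4\rho_j^2\mu$. This is the claim for its labels. Moreover $I^j-I'=o-Bo=LM^{-1}o$, so $L^{-1}I'\le\mathbf 1$.

Finally, $I^{j+1}=\rho_j^2MG_jI'$. Since $G_jI'\le L^{-1}I'\le\mathbf 1$, we have $I^{j+1}\le\rho_j^2\mu=4\rho_{j+1}^2\mu$. Also $L^{-1}I^{j+1}=L^{-1}I'-G_jI'\le\mathbf 1$. □

### 4.2 Refilling

We add one step to the basic rule. Let $\varepsilon=1/(16Q^6)$. Suppose that a packet with label $\tau$ survives arc $a$. For each label $\sigma$ on $a$ with $r_\sigma\le8Q^3r_\tau$, it *switches* to $\sigma$ with probability $\varepsilon m_\sigma/u_a$. It then follows the basic rule as if it had crossed $a$ with label $\sigma$.

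The total probability of a switch is at most

$$\varepsilon Q\cdot8Q^3r_\tau=\frac{r_\tau}{2Q^2}. \tag{13}$$

From every label, $d$ is reached with positive probability, so this is a policy. It has polynomially many labels, and it is computed by inverting $J+1$ matrices.

Fix a steady state for an arbitrary $s$. Let $y_\sigma$ be the rate with label $\sigma$ after dropping and switching. By (9),

$$y_\sigma\le\hat y_\sigma:=(1-p_a)x_\sigma+\varepsilon p_am_\sigma,\qquad a=a(\sigma). \tag{14}$$

**Proposition 10.** *Every label satisfies $\hat y_\sigma\le4m_\sigma$.*

*Proof.* We go through the phases in order. For walk 0 we have $m_\sigma=u_a$ and $(1-p_a)x_\sigma\le u_a$, so the bound holds.

Suppose that it holds for walk $j$. Then flight $j$ starts from $x$ at rate at most $4\rho_j^2\mu_x$. By (14), $x_\sigma\le4m_\sigma$ implies $\hat y_\sigma\le4m_\sigma$. Induction along the acyclic flow out of $x$ gives both inequalities for all labels of this flight. Flights of phase $j$ therefore end at $v$ at total rate at most

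$$\sum_{x\in N'}4\rho_j^2\mu_xk_j(x,v)=4\rho_j^2\mu_v\sum_{x\in N'}k_j(v,x)\le4\rho_j^2\mu_v .$$

Now let $j<J$ and $\rho=\rho_{j+1}$. Walk $j+1$ starts at $v$ at rate at most $16\rho^2\mu_v$. Let $\Gamma$ be the largest value of $\hat y_\sigma/m_\sigma$ over its labels, and suppose that $\Gamma>4$. For a maximizing label, put $\xi=x_\sigma/m_\sigma$. Counting continuing and starting packets gives

$$\xi\le(1-\rho)\Gamma+16\rho\le\Gamma+3\rho\Gamma. \tag{15}$$

By (14), $\Gamma\le(1-p_a)\xi+p_a$, and in particular $\xi\ge\Gamma$. The label itself puts load $\rho\xi u_a$ on the arc, so $p_a\ge\rho\xi/(1+\rho\xi)$. Hence $\Gamma\le\xi(1+\rho)/(1+\rho\xi)$. Rearranging gives $\xi-\Gamma\ge(\Gamma-1)\rho\xi>3\rho\Gamma$, which contradicts (15). □

**Proposition 11.** *If $0\le z\le\min\{x_\sigma,\varepsilon m_\sigma\}$, then $y_\sigma\ge(1-r_\sigma/Q^2)\,z$.*

*Proof.* Let $a=a(\sigma)$ and $\delta=r_\sigma/(2Q^2)$. The phases that may not switch to $\sigma$ have intensity below $r_\sigma/(8Q^3)$ on $a$. By Proposition 10, their surviving traffic is at most $4Qu_ar_\sigma/(8Q^3)=\delta u_a$. By (9), the surviving traffic that may switch to $\sigma$ is then at least $u_a(p_a-\delta)_+$. Together with (13), this gives

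$$y_\sigma\ge(1-\delta)(1-p_a)x_\sigma+\varepsilon m_\sigma(p_a-\delta)_+\ge\big((1-\delta)(1-p_a)+p_a-\delta\big)z\ge(1-2\delta)z. \qquad\square$$

To finish the proof of Theorem 6, consider a reference process. Packets start at the rates $\varepsilon I/4\le s$ and make one pass under the basic rule. They are never dropped by RED and never switch. Instead, after each hop with label $\sigma$, a packet is removed with probability $r_\sigma/Q^2$.

Let $z^i_\sigma$ be the rate at which reference packets use $\sigma$ within their first $i$ hops. By Proposition 9, $z^i_\sigma\le\varepsilon m_\sigma$. We claim that $z^i\le x$ for all $i$, which is clear for $i=0$. If $z^i\le x$, Proposition 11 gives $(1-r_\sigma/Q^2)z^i_\sigma\le y_\sigma$ for all $\sigma$. Forwarding both sides by the basic rule and adding the supplies gives $z^{i+1}\le x$.

The same inequality, on the arcs entering $d$, shows that $T$ is at least the reference throughput. By Proposition 8, a reference packet is removed with probability at most $1/4$. By (10), it finishes its pass outside $d$ with probability at most $1/4$. Therefore

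$$T\ge\frac\varepsilon8\sum_vI_v\ge\frac{\mathrm{OPT}(s)}{128\,Q^6}.$$

Since $Q=O(\log(nU))$, Theorem 6 follows.

## 5 Limits of Oblivious Policies

### 5.1 One Destination

**Theorem 12.** *Fix $b\in(0,1]$. There are arbitrarily large networks with $\beta_e=bu_e$ on every edge in which every policy has competitive ratio $\Omega(\log n/\log\log n)$.*

*Proof.* Take a $3^k\times3^k$ square in the grid $\mathbb Z^2$ with unit capacities, and identify all nodes outside it with $d$. Merge the two edges from each corner to $d$ into one edge of capacity 2. Then $n=9^k+1$.

Divide the square recursively into nine equal *cells*, so that a cell of level $i$ has side $3^i$. Select the whole square. In each selected cell of positive level, independently select three of its nine children uniformly at random. Let $S_i$ be the union of the selected cells of level $i$. Put supply $b/6$ on each of the $3^k$ nodes of $S_0$.

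*The optimum.* Consider a connected set of grid nodes whose bounding box has longer side $\ell$. Its boundary has capacity at least $2\ell$. Choose $i$ with $\ell\le3^i<3\ell$. The set meets at most four cells of level $i$, so it contains at most $12\ell$ nodes of $S_0$. Adding over components, the supply of any set is at most $b$ times the capacity of its boundary. All supply can thus be routed within the thresholds, and $\mathrm{OPT}=b3^k/6$.

*A bound on the throughput.* Give node $x$ the weight $\sum_{i=0}^k3^{-i}\mathbf 1[x\in S_i]$. The total weight is $(k+1)3^k$. Let the weight of a route be the total weight of its distinct nodes. Packets that are eventually delivered pass through any one grid node at rate at most 4. So for every $\Theta>0$,

$$T\le\frac{4(k+1)3^k}{\Theta}+\frac b6\sum_{v\in S_0}\Pr(\text{the route from }v\text{ has weight}<\Theta). \tag{16}$$

The route is drawn from the policy without drops, so its law does not depend on the selection.

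*The weight of a fixed route.* Fix $v$ and a route from $v$ to $d$, and condition on $v\in S_0$. Let $k$ be large and put $D=\lfloor k/(1280\ln k)\rfloor$. Call a level $j\in[D,k]$ *central* if $v$ lies in the middle child of its level-$j$ cell.

For a central $j$, the route contains a node at each $\ell_\infty$-distance $1,\dots,3^{j-1}$ from that middle child. Choose one node at each distance, and call this set $A_j$. It lies in the eight other children. Any cell of level $l$ contains at most $3^l$ of its nodes.

For $j-D\le i<j$, a node of $A_j$ lies in $S_i$ with probability $P_i=\frac14\,3^{i-j+1}$. Hence $Y_i=3^{-i}|A_j\cap S_i|$ has mean $1/4$.

For two nodes of $A_j$, possibly equal, let $l\ge i$ be the least level at which they share a cell. Selections of different children are negatively correlated. So both nodes lie in $S_i$ with probability at most $P_i3^{i-l}$ if $l<j$, and at most $P_i^2$ if $l=j$. It follows that

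$$\mathbb EY_i^2\le\frac1{16}+3^{-2i}\,3^{j-1}P_i\sum_{l=i}^{j-1}3^l\,3^{i-l}\le\frac1{16}+\frac D4\le\frac D2 .$$

The sum $X_j=\sum_{i=j-D}^{j-1}Y_i$ is at most the weight of $A_j$. It has mean $D/4$ and second moment at most $D^3/2$. Since $\min\{X,D^2\}\ge X-X^2/(4D^2)$, we get

$$\mathbb E\min\{X_j,D^2\}\ge D/8 .$$

The sets $A_j$ are disjoint. The variables $X_j$ are independent, because they depend on disjoint sets of selections. Suppose that $v$ has at least $k/20$ central levels, and put $\Theta=kD/320$. By the Chernoff bound, the route has weight below $\Theta$ with probability at most $\exp(-k/(1280D))\le1/k$.

*Averaging.* For a uniformly random $v$, the levels in $[D,k]$ are central independently with probability $1/9$. So all but a fraction $e^{-\Omega(k)}$ of the nodes have at least $k/20$ central levels. Every node lies in $S_0$ with probability $3^{-k}$. The right side of (16) therefore has expectation $O(3^k\log k/k)$. Some selection is at or below this expectation, and its ratio is $\Omega(bk/\log k)$. □

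### 5.2 Several Destinations

With several destinations, a policy gives each commodity its own labels. The benchmark is the best total throughput of a policy chosen for the given demand.

**Proposition 13.** *Let $0<\zeta<1$, and consider the path $v_1,v_2,v_3,v_4$ with capacities $1,1,\zeta$ and any thresholds. For the commodities $v_1\to v_3$, $v_3\to v_1$ and $v_2\to v_4$, every policy has competitive ratio at least $1/(12\zeta)$.*

*Proof.* Give the third commodity supply $S\to\infty$. It delivers at most $\zeta$.

Suppose that its first hop is $(v_2,v_3)$ with positive probability. Give the first commodity supply 1 and the second none. The survival probability on $(v_2,v_3)$ tends to zero, so $T\le\zeta+o(1)$. A policy for this demand can route the first commodity directly. At $v_2$ it sends a fraction $1/S$ of the third commodity toward $v_4$, and sends the rest to $v_1$ and back. The inputs of $(v_1,v_2)$ and $(v_2,v_3)$ are then at most 2 and 3. So the first commodity delivers at least $\frac13\cdot\frac14$.

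Otherwise the first hop is always $(v_2,v_1)$. Give the second commodity supply 1 and the first none. Again $T\le\zeta+o(1)$, while direct routing delivers at least $1/4$. □

## 6 Conclusion and Future Work

We have shown that, in symmetric networks with one destination and equal values, a fixed routing policy can prevent congestion collapse under RED. For every fixed ratio $\beta/u$, ignorance of the demand costs only a polylogarithmic factor. When $\beta/u>0$, a nearly logarithmic cost cannot be avoided.

Several questions remain open.

- Our routes can be long, and we prove no bound on delay. We do not know whether loop-free routes, or the splitting fractions of [5], admit similar guarantees.
- The bound in Theorem 2 grows as $b\to0$, and Theorem 6 requires all thresholds to vanish. We have no polylogarithmic bound that is uniform over all thresholds.
- For fixed $b>0$, the best worst-case ratio lies between $\Omega(\log n/\log\log n)$ and $O(\log^2n)$.
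- The case of exactly two destinations is unresolved.
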